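\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Gr}{\mathrm{Gr}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\newenvironment{steps}{\begin{enumerate}[label=S\arabic*.,start=0]}{\end{enumerate}}

\title[Grassmann decomposition near the flattening bounds]{Grassmann decomposition of generic skew-symmetric tensors near the flattening bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

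\begin{document}

\begin{abstract}
Two algorithms are presented that decompose a generic tensor of Grassmann rank $r$ in $\wedge^d\CC^n$ into its elementary summands. For fixed $d$ and $\epsilon>0$ and for sufficiently large $n$, they succeed if $d\ge4$ and $r\le(1-\epsilon)\binom nk/\binom{2k}{k}$, where $k=\lfloor d/2\rfloor$, or if $d=3$ and $r\le(1-\epsilon)\frac{8}{15}n$. They use polynomially many exact arithmetic operations and eigenvalue computations. By comparison, Vannieuwenhoven's chiseling algorithm requires $r\le n/d$. For $d\ge4$, the summands are found by chiseling the closed polynomial differential forms with values in the column space of a flattening. For $d=3$, they are found from the rank-one matrices in the column space of a Koszul flattening.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{skew-symmetric tensor} of order $d$ on $V=\CC^n$ is an element of the exterior power $\wedge^dV$. It is \emph{elementary} if it is a nonzero product $v_1\wedge\dots\wedge v_d$. Such a product determines the subspace $\spn(v_1,\dots,v_d)$, which we call its \emph{support}. A \emph{Grassmann decomposition} of $T\in\wedge^dV$ is an expression
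\begin{equation}\label{eq:dec}
T=T_1+\dots+T_r
\end{equation}
with elementary $T_i$. The least possible $r$ is the \emph{Grassmann rank}, or Gr-rank, of $T$.

For fixed $d\ge3$, a generic tensor of Gr-rank $r$ has a unique decomposition for $r$ up to the order of $n^{d-1}$ \cite[Theorem 4.3]{TBC}. The known efficient algorithms stop at about $n/d$, where the supports cease to be linearly independent. This article shows how to compute \eqref{eq:dec} beyond that point.

\subsection*{Connection to applications}
Elementary tensors are the Slater determinants of quantum physics, and the Gr-rank measures the entanglement of $d$ fermions in $n$ orbitals \cite{ESBL}. Independent supports describe the special states in which, after a change of basis, no two determinants share an orbital. The results below remove this restriction for generic states.

\subsection*{Related decompositions}
For the tensor rank decomposition, a successful strategy is to search the column space of a flattening for rank-one elements; see Johnston, Lovitz, and Vijayaraghavan \cite{JLV} and Telen and Vannieuwenhoven \cite{TV}. The Koszul flattenings of Landsberg and Ottaviani \cite{LO} were used for decomposition by Oeding and Ottaviani \cite{OO}. With them, Kothari, Moitra, and Wein \cite{KMW} decompose generic $n\times n\times n$ tensors of rank $(2-\epsilon)n$.

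We follow the same strategy, but these guarantees do not apply to \eqref{eq:dec}. A wedge product has infinitely many tensor rank decompositions, and it contributes a positive-dimensional family of elementary tensors to the column space of a flattening.

\subsection*{Related algorithms}
Arrondo, Bernardi, Macias Marques, and Mourrain \cite{ABMM} decompose arbitrary tensors with $d=3$ and $n\le8$. The closest work to ours is by Vannieuwenhoven \cite{V}. His main theorem recovers a generic decomposition with $d\ge3$ and $r\le n/d$. It uses the \emph{chiseling} framework of Brooksbank, Kassabov, and Wilson \cite{BKW}: compute the kernel of a linear map on a space of endomorphisms, and diagonalize a generic element of it. The adjoint algebras of Garg, Kayal, and Saha \cite{GKS} serve a similar purpose for sums of powers.

Taveira Blomenhofer and Lovitz \cite{TBL} recently went further for $d=3$. If any $\kappa$ of the supports are independent and $2r\le3\kappa-2$, they find the decomposition in time $n^{O(r-\kappa+1)}$. As $\kappa\le n/3$, this requires $r<n/2$, and the time bound is polynomial only for $r\le n/3+O(1)$.

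\subsection*{Contributions}
Put $k=\lfloor d/2\rfloor$ and
\[
r_\star=\frac{8n}{15}\quad\text{if }d=3,\qquad
r_\star=\binom nk\Big/\binom{2k}k\quad\text{if }d\ge4.
\]
The main result, Theorems \ref{thm:main} and \ref{thm:three}, is the following. \emph{For fixed $d\ge3$ and $\epsilon>0$ and for all sufficiently large $n$, a generic tensor of Gr-rank $r\le(1-\epsilon)r_\star$ can be decomposed in polynomial time in exact arithmetic.} The rank need not be known in advance. Thus the bound $n/d$ of \cite{V} becomes about $n^2/12$ for $d=4,5$, about $n^3/120$ for $d=6,7$, and so on. For $d=3$, the cost is $O_\epsilon(n^4)$, and the admissible ranks exceed the limit $n/2$ of the condition in \cite{TBL}.

The value $r_\star$ is optimal for the flattenings that we use, in the sense that above it the column spaces contributed by generic summands cannot be independent. We prove no lower bound for other methods.

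For $d\ge4$, the exponent of the running time depends on $d$ and $\epsilon$, and our bound on it is large. We therefore also analyze the cheapest version of the algorithm, in Theorem \ref{thm:explicit}. It covers the whole range of \cite{V} for $d\ge4$, and for fixed $d$ it reaches $(1-o(1))r_\star/(k+1)$. When $d\le(\frac12-\eta)n$ with $\eta>0$ fixed, it handles generic tensors of rank exponential in $d$, in time polynomial in the input size.

The main technical step is to show that certain closed differential forms split into one piece per summand. For $k=2$, these forms are dual to the graded pieces of a Koszul module. Aprodu, Farkas, Raicu, and Suciu \cite{AFRS} prove such a splitting in degrees at least $n-3$, under a strong isotropy hypothesis. A polynomial running time needs a degree independent of $n$. We obtain one for generic supports and every $k\ge2$.

\subsection*{Outline}
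Section \ref{sec:prelim} fixes the conventions. Section \ref{sec:alg} develops the algorithm for $d\ge4$ and a condition under which it succeeds. Section \ref{sec:generic} verifies this condition up to rank $(1-\epsilon)r_\star$. Section \ref{sec:three} treats $d=3$, and Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Genericity and the model of computation}
A property is \emph{generic} if it holds on a dense Zariski open set. As in \cite{TBL}, arithmetic is exact and has unit cost, and so does finding a root of a univariate polynomial. Generic choices within an algorithm are drawn from a continuous distribution, and success means success with probability one.

We will prove that an algorithm returns $\{T_1,\dots,T_r\}$ from the sum \eqref{eq:dec} for all tuples in a dense open set $\Omega$. The sum map is then injective on $\Omega$ up to order. Hence the sums of shorter tuples, and of tuples outside $\Omega$, lie in a variety of smaller dimension than its image. It follows that a generic sum of $r$ elementary tensors has Gr-rank $r$ and a unique decomposition of that length, which the algorithm finds. Real tuples are Zariski dense, so generic real summands are covered too.

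\subsection{Linear algebra concepts}
Write $[c]=\{1,\dots,c\}$ and let $\iota$ denote contraction. Subspaces are \emph{independent} if their sum is direct. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If matrices $M_i$ have independent column spaces and independent row spaces, then the column space of $\sum M_i$ is the sum of their column spaces.
\item If $\Theta$ has codimension at least $j$ in a tensor product, then $j$ generic rank-one tensors are linearly independent modulo $\Theta$.
\item If a matrix depends algebraically on a point of an irreducible variety, then its generic nullity is at most its nullity at any one point.
\end{enumerate}

\subsection{Polynomial differential forms}
Regard $\Sym V$ as the polynomial ring in a basis $e_1,\dots,e_n$ of $V$. An element of $\Sym V\otimes E$, where $E\subset\wedge^jV$, is a \emph{form with values in $E$}. The exterior derivative is
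\[
\D(g\otimes\eta)=\sum_{l=1}^n\partial_lg\otimes(e_l\wedge\eta).
\]
It does not depend on the basis, satisfies $\D^2=0$ and the Leibniz rule, and commutes with each $\partial_l$. A form in its kernel is \emph{closed}. We write
\[
P_t(E)=\{\omega\in\Sym^tV\otimes E\mid\D\omega=0\}.
\]

\begin{lemma}[Compression]\label{lem:basic}
If $U\subset V$, then a closed form with values in $\wedge^jU$ lies in $\Sym U\otimes\wedge^jU$.
\end{lemma}
\begin{proof}
Extend a basis of $U$ to a basis of $V$. For $e_l\notin U$, the terms of $\D\omega$ with exterior factor $e_l$ add up to $e_l\wedge\partial_l\omega$. This vanishes only if $\partial_l\omega=0$.
\end{proof}

\subsection{Prolongations of matrix spaces}
For a subspace $H\subset V_1\otimes V_2$, let $H^{[\tau]}$ consist of the elements of $\Sym^\tau V_1\otimes V_2$ whose partial derivatives of order $\tau-1$ all lie in $H$. The next lemma is a standard regularity argument, in the manner of \cite{GLP}.

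\begin{lemma}[Prolongation]\label{lem:reg}
Let $n_j=\dim V_j\ge2$. Suppose that $\PP H$ meets the Segre variety $\PP V_1\times\PP V_2$ in a finite reduced scheme, possibly empty, with points $[u_i\otimes w_i]$. Then $H^{[\tau]}=\spn_i(u_i^\tau\otimes w_i)$ for all $\tau\ge n_2$.
\end{lemma}
\begin{proof}
The space $H^{[\tau]}$ is the annihilator of $\Sym^{\tau-1}V_1^*\cdot H^\perp$. We must show that this product contains every polynomial of bidegree $(\tau,1)$ that vanishes at the points.

Consider the Koszul complex $\mathcal K_j=\wedge^jH^\perp\otimes\mathcal O(\tau-j,1-j)$ on $\PP V_1\times\PP V_2$. We claim that $\mathrm H^{j-1}(\mathcal K_j)=0$ for $j\ge2$. In the K\"unneth formula, $\mathcal O(1-j)$ contributes only in degree $n_2-1$, and only if $j>n_2$. The first factor must then contribute in degree $j-n_2\ge1$. This forces $j=n_1+n_2-1$ and $\tau-j\le-n_1$, contradicting $\tau\ge n_2$.

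Let $\mathcal B_j\subset\mathcal Z_j\subset\mathcal K_j$ be the boundaries and the cycles. The sheaf $\mathcal Z_j/\mathcal B_j$ has finite support. If $j\ge1$ and $\mathrm H^{j+1}(\mathcal Z_{j+1})=0$, then the claim gives $\mathrm H^j(\mathcal B_j)=0$, and hence $\mathrm H^j(\mathcal Z_j)=0$. By descending induction, $\mathrm H^1(\mathcal Z_1)=0$. So $\mathrm H^0(\mathcal K_1)\to\mathrm H^0(\mathcal B_0)$ is onto. Since $\mathcal B_0$ is the ideal sheaf of the points twisted by $(\tau,1)$, the lemma follows.
\end{proof}

\section{An algorithm for orders at least four}\label{sec:alg}

In this section and the next, $4\le d\le n$ and $k=\lfloor d/2\rfloor$.

\subsection{Reduction to even order}\label{sec:odd}
Let $d=2k+1$ and fix a splitting $V=\CC e\oplus V'$. A generic elementary tensor can be written as $T_i=(e+v_i)\wedge T_i'$, where $v_i\in V'$ and $T_i'\in\wedge^{2k}V'$ is a generic elementary tensor. Then
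\begin{equation}\label{eq:odd}
T=e\wedge T'+T'',\qquad T'=\sum_iT_i',\qquad T''=\sum_iv_i\wedge T_i'.
\end{equation}
Once $T'$ is decomposed, the last equation is a linear system for the $v_i$.

\begin{lemma}[Lifting]\label{lem:lift}
Let $U_i$ be the support of $T_i'$. If the spaces $\wedge^kU_i$ are independent, then every solution of $\sum_ix_i\wedge T_i'=T''$ with $x_i\in V'$ satisfies $(e+x_i)\wedge T_i'=T_i$ for all $i$.
\end{lemma}
\begin{proof}
It suffices to show that $\sum_jx_j\wedge T_j'=0$ implies $x_i\in U_i$ for each $i$. By independence, there are $\phi,\phi'\in\wedge^kV'^*$ that vanish on $\wedge^kU_j$ for all $j\ne i$ and have any prescribed restrictions to $U_i$. Choose them with $\langle\phi\wedge\phi',T_i'\rangle\ne0$. For $j\ne i$, the form $\phi\wedge\phi'$ vanishes on any $2k$ vectors of which at least $2k-1$ lie in $U_j$. So contraction with it kills $x_j\wedge T_j'$. It maps $x_i\wedge T_i'$ to a nonzero multiple of $x_i$ modulo $U_i$.
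\end{proof}

From now on, $U_i$ denotes the support of $T_i$ for even $d$ and that of $T_i'$ for odd $d$. These are $2k$-dimensional subspaces of a space of dimension $\bar n=n-(d-2k)$, and they are generic when the $T_i$ are. We put $E_i=\wedge^kU_i$ and $E=\sum_iE_i$.

\subsection{The key ingredients}
Let $d=2k$. The \emph{middle flattening} of $T$ is
\[
M_T:\wedge^kV^*\to\wedge^kV,\qquad\phi\mapsto\iota_\phi T.
\]
Both the row space and the column space of $M_{T_i}$ equal $E_i$, which has dimension $\binom{2k}k$. The $E_i$ can remain independent long after the $U_i$ have become dependent, though not for $r>r_\star$. This suggests chiseling with endomorphisms of $E$ in place of endomorphisms of $V$.

\begin{definition}
Let $t\ge1$. The subspaces $U_1,\dots,U_r$ are \emph{$t$-separated} if the $E_i$ are independent and $P_t(E)=P_t(E_1)\oplus\dots\oplus P_t(E_r)$.
\end{definition}

\begin{lemma}[Openness]\label{lem:open}
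If some $r'\ge r$ subspaces of dimension $2k$ in $\CC^{n'}$ are $t$-separated and $n'\le n$, then so are $r$ generic subspaces of dimension $2k$ in $\CC^n$.
\end{lemma}
\begin{proof}
Separation says that the $E_i$ are independent and that the $E_i$-components of each element of $P_t(E)$ are closed. It therefore passes to subfamilies. By Lemma \ref{lem:basic}, it survives an enlargement of the ambient space. On the open set where the $E_i$ are independent, $P_t(E)$ contains $\bigoplus_iP_t(E_i)$, whose dimension is constant. Now apply (F3).
\end{proof}

Our chisel is the linear map
\[
\delta:\operatorname{End}(E)\to\operatorname{Hom}\bigl(P_t(E),\Sym^{t-1}V\otimes\wedge^{k+1}V\bigr),\qquad
\delta(X)(\omega)=\D\bigl((\Id\otimes X)\omega\bigr).
\]
Its kernel consists of the endomorphisms that preserve closedness.

\begin{lemma}[Kernel structure]\label{lem:kernel}
Every $X\in\ker\delta$ acts as a scalar on each subspace of $E$ of the form $\wedge^kU$. If the $U_i$ are $t$-separated, then
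\[
\ker\delta=\{\lambda_1\Id_{E_1}\oplus\dots\oplus\lambda_r\Id_{E_r}\mid\lambda\in\CC^r\}.
\]
\end{lemma}
\begin{proof}
Let $\eta=u_1\wedge\dots\wedge u_k\in E$ be nonzero. Each $u_l^t\otimes\eta$ is closed, so
\[
0=\D(u_l^t\otimes X\eta)=t\,u_l^{t-1}\otimes(u_l\wedge X\eta).
\]
Thus $u_l\wedge X\eta=0$ for all $l$, which means that $X\eta\in\CC\eta$. The elementary tensors in $\wedge^kU$ form an irreducible variety that is covered by the finitely many eigenspaces of $X$. So they lie in a single eigenspace, and they span $\wedge^kU$. This proves the first claim and one inclusion. Conversely, a map that rescales each $E_i$ preserves $\bigoplus_iP_t(E_i)=P_t(E)$.
\end{proof}

\subsection{The high-level algorithm}

\begin{algo}\label{alg:even}
The input is $T\in\wedge^dV$ with $d\ge4$, and a degree $t\ge1$.
\begin{steps}
\item If $d$ is odd, apply the steps below to $T'$ from \eqref{eq:odd}, and return the tensors given by Lemma \ref{lem:lift}.
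\item Compute the column space $E$ of $M_T$.
\item Compute $P_t(E)$, and then $\ker\delta$.
\item Choose a generic $X\in\ker\delta$ and compute its spectral projectors $\Pi_1,\dots,\Pi_r$.
\item Return the tensors whose middle flattenings are $\Pi_1M_T,\dots,\Pi_rM_T$.
\end{steps}
\end{algo}

\begin{proposition}\label{prop:correct}
If the $U_i$ are defined and $t$-separated, then Algorithm \ref{alg:even} returns $T_1,\dots,T_r$. Its cost is polynomial in $n^t\binom nk$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:lift}, we may take $d$ even. By (F1), step S1 finds $E=\bigoplus_iE_i$. By Lemma \ref{lem:kernel}, the eigenspaces of $X$ are the $E_i$, so $\Pi_iM_T=M_{T_i}$. All steps are linear algebra on matrices of the stated size.
\end{proof}

Already $t=1$ goes well beyond rank $n/d$.

\begin{theorem}\label{thm:explicit}
Let $4\le d\le n$ and $\Delta=\binom{2k}{k+1}+(\bar n-2k)\binom{2k}k$. Suppose that
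\begin{enumerate}[label=(\alph*)]
\item $[\bar n]$ has $r$ subsets of size $2k$, any two of which share at most $k-2$ elements, or
\item $r\le\binom{\bar n}{k+1}/\Delta-\Delta$.
\end{enumerate}
Then Algorithm \ref{alg:even} with $t=1$ decomposes a generic tensor of Gr-rank $r$ in $\wedge^d\CC^n$.
\end{theorem}
\begin{proof}
We may take $d$ even. For $t=1$, the map $\D$ is the wedge product $V\otimes E\to\wedge^{k+1}V$. So the $U_i$ are $1$-separated whenever the $\Delta$-dimensional spaces $V\wedge E_i$ are independent. Here the $E_i$ are independent because $\sum\eta_i=0$ gives $v\wedge\eta_i=0$ for all $v$.

In case (a), take the corresponding coordinate subspaces, as is done for secant dimensions in \cite{BDdG}. Then $V\wedge E_i$ is spanned by the basis tensors whose index set has at least $k$ elements in the $i$th subset. No set of size $k+1$ has this property for two values of $i$. Now apply Lemma \ref{lem:open}.

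In case (b), we use the following result of Taveira Blomenhofer and Casarotti \cite[Theorem 3.4 and the proof of Corollary 3.5]{TBC}. In an irreducible representation $\mathcal L$, any $r\le\dim\mathcal L/\Delta-\Delta$ generic members of an irreducible equivariant family of $\Delta$-dimensional subspaces are independent. Apply it to $U\mapsto V\wedge(\wedge^kU)$ in $\mathcal L=\wedge^{k+1}V$.
\end{proof}

Disjoint subsets show that (a) includes every $r\le n/d$. For $d=6$ and $n=31$, the lines of the projective plane of order $5$ give $r=31$, whereas $\lfloor n/d\rfloor=5$. For fixed $d$, the bound in (b) is $(1-o(1))r_\star/(k+1)$.

For growing $d$, suppose that $\gamma=\frac{k-1}{2k}-\frac{2k}{\bar n}$ is positive. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, a random $2k$-subset meets a given one in at least $k-1$ elements with probability at most $\exp(-4k\gamma^2)$. A greedy choice therefore satisfies (a) for every $r\le\exp(4k\gamma^2)$. If $d\le(\frac12-\eta)n$, then $\gamma\ge\eta-\frac1{2k}$, and the cost is polynomial in $\binom nd$.

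\section{Generic separation near the flattening bound}\label{sec:generic}

By Lemma \ref{lem:open}, we need just one $t$-separated family with nearly $r_\star$ members, for some $t$ that does not depend on $n$. We assemble it from pieces of bounded dimension.

\subsection{A graded family of subspaces}
Fix an integer $c>2k(k-1)$ and put
\[
s=c^k-2k(k-1)c^{k-1},\qquad t=c^{2k^2+k}.
\]
Let $V=V_1\oplus\dots\oplus V_L$ with $\dim V_a=c$. Let $\mathcal B$ be a \emph{packing}: a family of $2k$-subsets of $[L]$, called blocks, such that every $k$-subset lies in at most one block. Index the subspaces by $i\in\mathcal B\times[s]$, and let $B_i$ be the block of $i$. For each $a\in B_i$, choose a generic vector $u_{i,a}\in V_a$, and set
\[
U_i=\spn(u_{i,a}\mid a\in B_i).
\]
Only finitely many generic conditions on these vectors will be used.

For $S\subset[L]$, write $V_S=\bigotimes_{a\in S}V_a$, and write $u_{i,S}=\bigotimes_{a\in S}u_{i,a}$ if $S\subset B_i$. We view $V_S$ as a subspace of $\wedge^{|S|}V$ or of $\Sym^{|S|}V$, as appropriate. For a $k$-set $S$, the set $I_S=\{i\mid S\subset B_i\}$ is empty or has $s$ elements. We have
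\[
E=\bigoplus_{|S|=k}E_S,\qquad E_S=\spn(u_{i,S}\mid i\in I_S)\subset V_S.
\]
By (F2), the generators of each $E_S$ are linearly independent. Hence the $E_i$ are independent.

Grade $\Sym V\otimes\wedge V$ by $\mathbb N^L$, where the $a$th coordinate counts the factors from $V_a$, symmetric and exterior together. The map $\D$ preserves this \emph{multidegree}. So $P_t(E)$ is spanned by forms that have a multidegree $\alpha$. We write $\supp\alpha=\{a\mid\alpha_a>0\}$, and $\omega_S$ for the component of $\omega$ with values in $E_S$.

\subsection{The key ingredients}
The plan is to show that $\supp\alpha$ has bounded size. Some $\alpha_a$ must then be large, and the large powers of the vectors $u_{i,a}$ tell the summands apart.

\begin{lemma}[Transversality]\label{lem:trans}
For every $i$, we have $E\cap(V\wedge(\wedge^{k-1}U_i))=E_i$.
\end{lemma}
\begin{proof}
Both spaces on the left are graded. The part of the second one in $V_S$ is the sum $\Theta$ of the spaces $V_b\otimes u_{i,S\setminus b}$ over $b\in S$ with $S\setminus b\subset B_i$. It depends only on the vectors with index $i$, and $\dim\Theta\le kc\le c^k-s$. By (F2), the $u_{j,S}$ with $j\in I_S\setminus\{i\}$ are independent modulo $\Theta$. So $E_S\cap\Theta$ is $\CC u_{i,S}$ if $i\in I_S$, and is zero otherwise.
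\end{proof}

\begin{lemma}[High degree in one factor]\label{lem:high}
Let $|S|=k$, $a\in S$, and $c\le\tau\le t+k$. The closed forms in $\Sym^{\tau-1}V_a\otimes E_S$ are spanned by the forms $u_{i,a}^{\tau-1}\otimes u_{i,S}$ with $i\in I_S$.
\end{lemma}
\begin{proof}
Assume that $I_S\ne\emptyset$, and view $E_S$ in $V_a\otimes V_{S\setminus a}$. By the Poincar\'e lemma, the closed forms in question are the gradients of the elements of $E_S^{[\tau]}$. The $s$ listed forms are closed and independent. By (F3), it suffices to find one choice of independent rank-one tensors $u_{i,S}$ with $\dim E_S^{[\tau]}\le s$.

Pick $b\in S\setminus a$. Let $H\subset V_a\otimes V_b$ be spanned by $s'=c^2-2k(k-1)c$ generic rank-one matrices. The trisecant lemma \cite[Proposition 2.6]{CC} states that the span of at most $\operatorname{codim}X$ generic points of an irreducible nondegenerate projective variety $X$ contains no other point of $X$. It applies to the Segre variety, since $s'\le(c-1)^2$. The intersection is reduced: the affine tangent space at one of the points has dimension $2c-1$, and the other $s'-1$ points are independent modulo it by (F2). So $\dim H^{[\tau]}\le s'$ by Lemma \ref{lem:reg}.

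Now choose $E_S=H\otimes V_{S\setminus\{a,b\}}$. It has a basis of $s'c^{k-2}=s$ rank-one tensors, and $E_S^{[\tau]}=H^{[\tau]}\otimes V_{S\setminus\{a,b\}}$ has dimension at most $s$.
\end{proof}

\begin{lemma}[Multilinear vanishing]\label{lem:multi}
Let $R\subset[L]$ have $c^2$ elements and meet every block in at most $k$ elements. Then $\D$ is injective on $\bigoplus_{S\subset R,\,|S|=k}V_{R\setminus S}\otimes E_S$.
\end{lemma}
\begin{proof}
No block contains two different $k$-subsets of $R$. The spaces $E_S$ in the sum therefore depend on disjoint sets of vectors. By (F3), we may specialize each nonzero one separately, to the span of any $s$ independent rank-one tensors.

Identify $R$ with $[c]^2$, and fix bases $e_{a,1},\dots,e_{a,c}$ of the $V_a$. A coloring $x:R\to[c]$ defines a graph $\Gamma_x$ on $R$, in which two distinct vertices are adjacent if the color of one is a coordinate of the other. This graph is connected, because the vertex $(x_a,x_b)$ is equal or adjacent to each of $a$ and $b$.

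Whether a $k$-set $S$ contains an edge depends only on the colors on $S$. It contains none as long as each of its vertices avoids at most $2(k-1)$ forbidden colors. So at least $(c-2(k-1))^k\ge s$ colorings of $S$ produce no edge. Specialize each nonzero $E_S$ to the span of the tensors $\bigotimes_{a\in S}e_{a,x_a}$ for $s$ such colorings.

The map $\D$ is now a direct sum over the colorings $x$ of $R$. Fix $x$, and write $y_a=e_{a,x_a}$ and $y_S=\bigwedge_{a\in S}y_a$. A form in this summand is
\[
\omega=\sum_S\lambda_S\Bigl(\prod_{b\in R\setminus S}y_b\Bigr)\otimes y_S,
\]
where $\lambda_S=0$ whenever $S$ contains an edge of $\Gamma_x$. Put $\lambda=\sum_S\lambda_Sy_S$ and $\sigma=\sum_{a\in R}y_a$. If $\D\omega=0$, then setting all variables to $1$ gives $\sigma\wedge\lambda=0$. Let $\iota_a$ be the contraction dual to $y_a$. For an edge $ab$ we have $\iota_a\iota_b\lambda=0$, and so
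\[
0=\iota_a\iota_b(\sigma\wedge\lambda)=\iota_a\lambda-\iota_b\lambda.
\]
By connectivity, $\iota_a\lambda=\iota_b\lambda$ for all $a,b\in R$. Hence $\iota_a\iota_b\lambda=\iota_a\iota_a\lambda=0$ for all $a,b$. As $k\ge2$, this forces $\lambda=0$.
\end{proof}

\begin{lemma}[Bounded support]\label{lem:support}
A nonzero $\omega\in P_t(E)$ of multidegree $\alpha$ has $|\supp\alpha|<c^{2k}$.
\end{lemma}
\begin{proof}
Suppose not, and choose $S$ with $\omega_S\ne0$. Starting from $R=S$, repeatedly add an element of $\supp\alpha\setminus R$ that lies in no block containing $k$ elements of $R$. While $|R|<c^2$, at most $|R|+k\binom{|R|}k\le|R|^k<c^{2k}$ elements are excluded. So we reach a set $R$ as in Lemma \ref{lem:multi}, with $S\subset R\subset\supp\alpha$.

Let $1_R$ be the indicator vector of $R$. The coefficients of $\omega_S$ have multidegree $\alpha-1_S\ge\alpha-1_R\ge0$. Hence some partial derivative of multi-order $\alpha-1_R$ does not kill $\omega_S$. Applied to $\omega$, it gives a nonzero closed form of multidegree $1_R$ with values in $E$. This contradicts Lemma \ref{lem:multi}.
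\end{proof}

\begin{proposition}[Separation]\label{prop:sep}
The $s|\mathcal B|$ subspaces $U_i$ are $t$-separated.
\end{proposition}
\begin{proof}
Let $\omega\in P_t(E)$ be nonzero of multidegree $\alpha$, so that $\sum_a\alpha_a=t+k$. By Lemma \ref{lem:support}, some $a$ has $\tau:=\alpha_a\ge t/c^{2k}=c^{2k^2-k}$. Put $V'=\bigoplus_{b\ne a}V_b$. Let $J$ be the union of the sets $I_S$ with $a\in S\subset\supp\alpha$. Then $|J|\le s\,c^{2k(k-1)}\le\tau$. The vectors $u_{i,a}$ with $i\in J$ are pairwise nonproportional, so their $\tau$th powers are linearly independent.

The terms of $\D\omega$ with two exterior factors from $V_a$ arise by differentiating the $\omega_S$ with $a\in S$ along the variables of $V_a$. Different $S$ contribute to independent subspaces. Hence, if such an $\omega_S$ is expanded in monomials in the variables of $V'$, each coefficient is a closed form in $\Sym^{\tau-1}V_a\otimes E_S$. By Lemma \ref{lem:high},
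\[
\sum_{S\ni a}\omega_S=\sum_{i\in J}\D(u_{i,a}^\tau)\wedge\theta_i
\quad\text{for some }\theta_i\in\Sym V'\otimes\wedge^{k-1}(U_i\cap V').
\]
The form $\omega-\sum_{i\in J}\D(u_{i,a}^\tau\theta_i)$ is closed and has values in $\wedge^kV'$. Its coefficients are homogeneous of degree $\tau>0$ in $V_a$, so it vanishes by Lemma \ref{lem:basic}. That is,
\begin{equation}\label{eq:split}
\omega=\sum_{i\in J}\D(u_{i,a}^\tau\theta_i)\qquad\text{and}\qquad
\sum_{i\in J}u_{i,a}^\tau\,\D\theta_i=\sum_{S\not\ni a}\omega_S.
\end{equation}
The powers $u_{i,a}^\tau$ are independent, and the coefficients of $\D\theta_i$ lie in $\Sym V'$. So the second equation shows that each $\D\theta_i$ has values in $E$. It also has values in $V\wedge(\wedge^{k-1}U_i)$, and therefore in $E_i$ by Lemma \ref{lem:trans}. Thus the $i$th term in the first equation of \eqref{eq:split} lies in $P_t(E_i)$.
\end{proof}

\subsection{The main theorem for orders at least four}

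\begin{theorem}\label{thm:main}
Let $d\ge4$, $k=\lfloor d/2\rfloor$, $0<\epsilon<1$, and $t=\lceil4k^2/\epsilon\rceil^{2k^2+k}$. For all $n\ge n_0(d,\epsilon)$, Algorithm \ref{alg:even} computes the unique decomposition of a generic tensor in $\wedge^d\CC^n$ of Gr-rank
\[
r\le(1-\epsilon)\binom nk\Big/\binom{2k}k
\]
in $n^{O(t)}$ operations.
\end{theorem}
\begin{proof}
Take $c=\lceil4k^2/\epsilon\rceil$ and $L=\lfloor\bar n/c\rfloor$. Then $s\ge(1-\epsilon/2)c^k$. R\"odl's theorem \cite{Rodl} provides packings with $(1-o(1))\binom Lk/\binom{2k}k$ blocks as $L\to\infty$. So Proposition \ref{prop:sep} gives at least
\[
\Bigl(1-\frac\epsilon2-o(1)\Bigr)c^k\binom Lk\Big/\binom{2k}k=\Bigl(1-\frac\epsilon2-o(1)\Bigr)r_\star
\]
$t$-separated subspaces of $\CC^{cL}$. For large $n$, this is at least $r$. Lemma \ref{lem:open} and Proposition \ref{prop:correct} complete the proof.
\end{proof}

\section{An algorithm for order three}\label{sec:three}

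For $d=3$, the reduction of Section \ref{sec:odd} produces a matrix, whose decomposition is not unique. We use a Koszul flattening instead. As in \cite{KMW}, we search a slice of its column space for rank-one matrices.

\subsection{The Koszul flattening}
Fix $p\ge3$ and split $V=A\oplus W$, with $\dim A=2p+1$ and $\dim W=m$. Put $Y=\wedge^{p+1}A$ and $N=\dim Y$. The flattening $K_T:\wedge^pA\otimes W^*\to Y\otimes W$ is linear in $T$ and depends only on the component of $T$ in $A\otimes\wedge^2W$. It is defined by
\[
K_{a\wedge w\wedge w'}(\xi\otimes f)=(a\wedge\xi)\otimes\bigl(f(w)w'-f(w')w\bigr).
\]
Under the wedge pairing between $\wedge^pA$ and $Y$, the matrix $K_T$ is symmetric or skew-symmetric. So its row space equals its column space, which we call $F$. Elements of $Y\otimes W$ will be viewed as matrices with columns in $Y$.

Write $T_i=\bigwedge_{j=1}^3(a_i^j+w_i^j)$ with generic $a_i^j\in A$ and $w_i^j\in W$. Let $\Phi_i:\CC^3\to W$ have columns $w_i^j$ and image $W_i$, and let $\Phi=[\Phi_1\ \cdots\ \Phi_r]$. For a linearly independent triple $\mathbf a=(a^1,a^2,a^3)$ in $A$, let $F(\mathbf a)\subset Y\otimes\CC^3$ be the image of the map
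\begin{equation}\label{eq:cross}
(\xi_1,\xi_2,\xi_3)\mapsto(a^2\wedge\xi_3-a^3\wedge\xi_2,\ a^3\wedge\xi_1-a^1\wedge\xi_3,\ a^1\wedge\xi_2-a^2\wedge\xi_1)
\end{equation}
on $\wedge^pA\otimes\CC^3$. The column space of $K_{T_i}$ is $(\Id\otimes\Phi_i)F(\mathbf a_i)$. Finally, put
\[
\widehat F=\bigoplus_iF(\mathbf a_i)\subset Y\otimes\CC^{3r},\qquad
Y(\mathbf a)=\sum_{j<l}a^j\wedge a^l\wedge(\wedge^{p-1}A),\qquad N_0=\dim Y(\mathbf a).
\]

\begin{lemma}[One summand]\label{lem:one}
The dimension of $F(\mathbf a)$ is $\rho=3\binom{2p-2}p+9\binom{2p-2}{p-1}+3\binom{2p-2}{p-2}$. For $0\ne z\in\CC^3$, we have $y\otimes z\in F(\mathbf a)$ if and only if $y\in Y(\mathbf a)$.
\end{lemma}
\begin{proof}
Write $A=A_0\oplus A_1$ with $A_0=\spn(\mathbf a)$. The map \eqref{eq:cross} is the direct sum of maps $K_j\otimes\Id_{\wedge^{p-j}A_1}$, where $K_j:\wedge^jA_0\otimes\CC^3\to\wedge^{j+1}A_0\otimes\CC^3$ is given by the same formula. The image of $K_0$ is the space $\Lambda$ of skew-symmetric $3\times3$ matrices. In the bases $(a^1,a^2,a^3)$ and $(a^2\wedge a^3,a^3\wedge a^1,a^1\wedge a^2)$, the map $K_1$ is $x\mapsto\operatorname{tr}(x)I-x^{\mathsf T}$, which is invertible. (This is the known computation behind the border rank of the $3\times3$ determinant \cite{DM}.) The map $K_2$ is onto, and $K_3=0$. Therefore
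\[
F(\mathbf a)=(\Lambda\otimes\wedge^pA_1)\oplus(Y(\mathbf a)\otimes\CC^3).
\]
Both claims follow, since $\Lambda$ contains no matrix of rank one.
\end{proof}

Simplifying the binomial coefficients gives
\[
\frac N\rho=\frac{8p^2-2}{15p^2+9p-6},
\]
which tends to $8/15$ from below. In particular, the column spaces of the $K_{T_i}$ cannot be independent for $r>8n/15$. We put $\mu=\frac\rho N\cdot\frac{p-1}{p-2}$, so that $\mu\to15/8$ as $p\to\infty$.

\subsection{The key ingredients}
For a subspace $Z\subset Y$, let $h(Z)$ be the minimum over $\mathbf a$ of $\dim(F(\mathbf a)\cap(Z\otimes\CC^3))$. The minimum is attained for generic $\mathbf a$. The function $h$ is upper semicontinuous and $\GL(A)$-invariant.

\begin{lemma}[Subspace bound]\label{lem:h}
Every nonzero $Z\subset Y$ satisfies $h(Z)\le\mu(\dim Z-1)$.
\end{lemma}
\begin{proof}
First, we show that $h(Z)\le\frac\rho N\dim Z$, by the usual Harder--Narasimhan argument. Using one generic $\mathbf a$ for four subspaces gives
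\[
h(Z+Z')+h(Z\cap Z')\ge h(Z)+h(Z').
\]
So the subspaces that maximize $h(Z)/\dim Z$ are closed under sums. The largest of them is $\GL(A)$-invariant. As $Y$ is irreducible, it equals $Y$, whose ratio is $\rho/N$. This proves the lemma when $\dim Z\ge p-1$.

Second, we show that $h(Z)=0$ when $z=\dim Z\le p-2$. Multiplication by $a^1\wedge a^2\wedge a^3$ kills every column of every element of $F(\mathbf a)$. It therefore suffices to find an $\mathbf a$ for which this multiplication is injective on $Z$. The subspaces $Z$ that admit no such $\mathbf a$ form a closed invariant subset of $\Gr(z,Y)$. Suppose that it is nonempty. By Borel's fixed point theorem, it contains a subspace spanned by a set of basis tensors $e_{j_1}\wedge\dots\wedge e_{j_{p+1}}$ that is closed under lowering indices. If an index $j\ge2p-1$ occurred, this subspace would contain the $p-1$ tensors $e_1\wedge\dots\wedge e_p\wedge e_l$ with $p+1\le l\le2p-1$. So no such index occurs. But then multiplication by $e_{2p-1}\wedge e_{2p}\wedge e_{2p+1}$ is injective on it, a contradiction.
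\end{proof}

\begin{lemma}[Rank-one elements]\label{lem:rankone}
Let $m\ge\mu r+4N^3$. For generic summands, $\Id\otimes\Phi$ maps $\widehat F$ isomorphically onto $F$, and every nonzero $y\in Y$ satisfies
\[
\{w\in W\mid y\otimes w\in F\}=\sum_{i\,:\,y\in Y(\mathbf a_i)}W_i.
\]
\end{lemma}
\begin{proof}
Call $i$ \emph{exceptional} for $Z$ if $\dim(F(\mathbf a_i)\cap(Z\otimes\CC^3))>h(Z)$. For fixed $Z$, the tuples $(\mathbf a_i)$ for which $N^2$ given indices are exceptional have codimension at least $N^2$. Every Grassmannian of subspaces of $Y$ has dimension less than $N^2$. Hence, for generic $(\mathbf a_i)$, every $Z$ has fewer than $N^2$ exceptional indices. Fix such a tuple. By Lemma \ref{lem:h}, every $Z$ of dimension $z\ge1$ satisfies
\[
\dim\bigl(\widehat F\cap(Z\otimes\CC^{3r})\bigr)\le\mu r(z-1)+3N^3.
\]
Let $X_z$ be the set of matrices of rank $z$ in $\widehat F$. Sending a matrix to its column space shows that
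\[
\dim X_z\le\mu r(z-1)+3N^3+N^2.
\]

For $x\in X_z$ with column space $Z$, the linear map $\Phi\mapsto(\Id\otimes\Phi)x$ is onto $Z\otimes W$. If $z=1$, the maps $\Phi$ that kill $x$ thus have codimension $m>\dim X_1$. If $z\ge2$, the maps $\Phi$ that send $x$ to a matrix of rank at most one have codimension $(z-1)(m-1)>\dim X_z$. So neither happens for any $x$ when $\Phi$ is generic.

In particular, $\Id\otimes\Phi$ is injective on $\widehat F$, and its image is $F$ by (F1). Moreover, every nonzero $y\otimes w\in F$ is the image of a matrix $y\otimes(z_1,\dots,z_r)\in\widehat F$ with $z_i\in\CC^3$. Lemma \ref{lem:one} now gives the formula.
\end{proof}

The subspace $Y(\mathbf a)$ is nonzero and has codimension at least two in the irreducible module $Y$, so it varies with $\mathbf a$. The $Y(\mathbf a_i)$ are therefore distinct. Choose a generic subspace $Y'\subset Y$ of dimension $N-N_0+1$, and a generic $\ell_0\in Y'^*$ with kernel $Y''$. Then $Y'$ meets the $Y(\mathbf a_i)$ in distinct lines $\CC y_i$, none of which lies in $Y''$. Normalize $\ell_0(y_i)=1$, and put
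\[
G=F\cap(Y'\otimes W),\qquad G_0=F\cap(Y''\otimes W).
\]
Under the hypothesis of Lemma \ref{lem:rankone}, the matrices of rank at most one in $G$ are exactly the elements of the spaces $y_i\otimes W_i$, and $G_0$ contains no matrix of rank one.

Lemma \ref{lem:reg} now gives $G_0^{[m]}=0$. The next lemma replaces $m$ by a constant.

\begin{lemma}[Bounded degree]\label{lem:degree}
Let $r_0\ge1$, $m_0=\lceil\mu r_0\rceil+4N^3$, and $m\ge m_0\lceil r/r_0\rceil$. For generic summands and generic $Y''$, we have $G_0^{[\tau]}=0$ for all $\tau\ge m_0$.
\end{lemma}
\begin{proof}
Derivatives map $G_0^{[\tau+1]}$ into $G_0^{[\tau]}$, so it suffices to treat $\tau=m_0$. By (F3), we need only one example in which $\Id\otimes\Phi$ is injective on $\widehat F$ and $G_0^{[m_0]}=0$. Indeed, the latter space is the kernel of the natural map
\[
\Sym^{m_0}Y''\otimes W\to\Sym^{m_0-1}Y\otimes\bigl((Y\otimes W)/F\bigr).
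\]
For $(r,m)=(r_0,m_0)$, Lemmas \ref{lem:rankone} and \ref{lem:reg} provide an example. In general, place $\lceil r/r_0\rceil$ copies of it in independent $m_0$-dimensional subspaces of $W$, keeping the same triples $\mathbf a_i$ and the same $Y''$. Then $F$, $G_0$, and $G_0^{[m_0]}$ are the direct sums of their counterparts in the copies. Discarding surplus summands only shrinks these spaces.
\end{proof}

For $\ell\in Y'^*$, let $\partial_\ell$ be the derivation of $\Sym Y'$ that extends $\ell$. Let $Q$ be the largest subspace of $G^{[m_0+1]}$ with $\partial_\ell Q\subset\partial_{\ell_0}Q$ for all $\ell$. The following is a dual form of the eigenvalue method for polynomial systems; compare \cite{TV}.

\begin{lemma}[Joint eigenvalues]\label{lem:joint}
Under the hypotheses of Lemma \ref{lem:degree}, the operators $C_\ell=\partial_{\ell_0}^{-1}\partial_\ell$ on $Q$ are well defined and commute. Their joint eigenvalues are exactly the maps $\ell\mapsto\ell(y_i)$ for $i\in[r]$.
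\end{lemma}
\begin{proof}
The hypotheses imply that of Lemma \ref{lem:rankone}. Put $\tau=m_0+1$. The kernel of $\partial_{\ell_0}$ on $G^{[j]}$ is $G_0^{[j]}$. By Lemma \ref{lem:degree}, both $\partial_{\ell_0}$ and $\partial_{\ell_0}^2$ are therefore injective on $G^{[\tau]}$. So $C_\ell$ is well defined. The identity $\partial_{\ell_0}^2C_\ell C_{\ell'}=\partial_\ell\partial_{\ell'}$ shows that the operators commute.

For $w\in W_i$, the element $\phi=y_i^\tau\otimes w$ of $G^{[\tau]}$ satisfies $\partial_\ell\phi=\ell(y_i)\partial_{\ell_0}\phi$. Hence it lies in $Q$ and has the stated eigenvalues. Conversely, the eigenvalue of a joint eigenvector $\phi$ is linear in $\ell$. So it equals $\ell(y)$ for some $y\in Y'$ with $\ell_0(y)=1$. Then $\partial_\ell\phi=0$ whenever $\ell(y)=0$, which forces $\phi=y^\tau\otimes w$. It follows that $y\otimes w\in G$, so $y$ is one of the $y_i$.
\end{proof}

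It remains to pass from $W_i$ to $T_i$. Let $\pi:V\to W$ be the projection along $A$, and now let $w_i^1,w_i^2,w_i^3$ be any basis of $W_i$. Consider the linear system
\begin{equation}\label{eq:lift}
(\wedge^2\pi)(\iota_fT)=\sum_i\bigl(f(x_i^1)\,w_i^2\wedge w_i^3+f(x_i^2)\,w_i^3\wedge w_i^1+f(x_i^3)\,w_i^1\wedge w_i^2\bigr)\quad\text{for all }f\in V^*,
\end{equation}
with unknowns $x_i^j\in V$.

\begin{lemma}[Recovering the summands]\label{lem:recover}
Let $m\ge\max(r,7)$. For generic summands, \eqref{eq:lift} has a unique solution. It satisfies $\pi x_i^1=\lambda_iw_i^1$ with $\lambda_i\ne0$, and $T_i=\lambda_i^{-2}x_i^1\wedge x_i^2\wedge x_i^3$.
\end{lemma}
\begin{proof}
Write $T_i=\lambda_iv_i^1\wedge v_i^2\wedge v_i^3$ with $\pi v_i^j=w_i^j$. Then $x_i^j=\lambda_iv_i^j$ is a solution. It is unique if the spaces $\wedge^2W_i$ are independent. This holds for the coordinate subspaces indexed by $\{i,i+1,i+3\}\subset\mathbb Z/m$, because no two of these triples share a pair. So it holds generically.
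\end{proof}

\subsection{The high-level algorithm}

\begin{algo}\label{alg:three}
The input is $T\in\wedge^3V$, and integers $p$ and $m_0$.
\begin{steps}
\item Compute the column space $F$ of $K_T$.
\item Choose generic $Y'$ and $\ell_0$, and set $Q=(F\cap(Y'\otimes W))^{[m_0+1]}$.
\item Replace $Q$ by $\{\phi\in Q\mid\partial_\ell\phi\in\partial_{\ell_0}Q\text{ for all }\ell\}$ until it no longer changes.
\item Compute the joint eigenvalues $y_1,\dots,y_r\in Y'$ of the operators $C_\ell$.
\item Compute a basis of each $W_i=\{w\mid y_i\otimes w\in F\}$.
\item Solve \eqref{eq:lift} and return the tensors given by Lemma \ref{lem:recover}.
\end{steps}
\end{algo}

\begin{theorem}\label{thm:three}
For every $0<\epsilon<1$, there are $p$, $m_0$, and $n_0$ with the following property. For all $n\ge n_0$, Algorithm \ref{alg:three} computes the unique decomposition of a generic tensor in $\wedge^3\CC^n$ of Gr-rank
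\[
r\le(1-\epsilon)\frac{8n}{15}
\]
in $O_\epsilon(n^4)$ operations.
\end{theorem}
\begin{proof}
Choose $p$ with $1/\mu>\frac8{15}(1-\epsilon)$. Then choose $r_0$ so large that $m_0=\lceil\mu r_0\rceil+4N^3$ satisfies $r_0/m_0>\frac8{15}(1-\epsilon)$. For large $n$, the number $m=n-2p-1$ is at least $m_0\lceil r/r_0\rceil$ and at least $\max(r,7)$. Step S2 computes the space $Q$ of Lemma \ref{lem:joint}. Correctness now follows from Lemmas \ref{lem:rankone}, \ref{lem:joint}, and \ref{lem:recover}.

All spaces in S0--S4 have dimension $O_\epsilon(n)$. So S2 takes $O_\epsilon(n)$ rounds, each of cost $O_\epsilon(n^3)$. For S3, take a generic $\ell$. The distinct eigenvalues of $C_\ell$ are the $r$ numbers $\ell(y_i)$. Its $i$th eigenspace is invariant under every $C_{\ell'}$, which has the single eigenvalue $\ell'(y_i)$ there. Taking traces gives $y_i$. Thus S3 and S4 cost $O_\epsilon(n^3)$ per summand. Finally, S5 is a system with $O(n^2)$ equations, $3r$ unknowns, and $n$ right-hand sides, which costs $O(n^4)$.
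\end{proof}

\section{Conclusions}\label{sec:concl}

Generic Grassmann decompositions of fixed order $d\ge3$ can be computed in polynomial time, in exact arithmetic and for large $n$, up to any fixed fraction below one of $r_\star$. For $d\ge4$, this raises the admissible rank from linear in $n$ to the order of $n^{\lfloor d/2\rfloor}$.

Several questions remain. The degree $t$ in Theorem \ref{thm:main} and the constants in Theorem \ref{thm:three} were not optimized. We have not implemented the algorithms or studied their behavior under noise; the case $t=1$ is the natural place to start. It is also open whether some polynomial-time algorithm can pass $r_\star$ by a constant factor.

\begin{thebibliography}{99}
\bibitem{AFRS} M. Aprodu, G. Farkas, C. Raicu, and A. I. Suciu. The effective Chen ranks conjecture. arXiv:2512.10160.
\bibitem{ABMM} E. Arrondo, A. Bernardi, P. Macias Marques, and B. Mourrain. Skew-symmetric tensor decomposition. arXiv:1811.12725.
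\bibitem{BDdG} K. Baur, J. Draisma, and W. A. de Graaf. Secant dimensions of minimal orbits: computations and conjectures. \emph{Experiment. Math.} 16 (2007).
\bibitem{BKW} P. Brooksbank, M. Kassabov, and J. B. Wilson. Detecting null patterns in tensor data. arXiv:2408.17425.
\bibitem{CC} L. Chiantini and C. Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354 (2002).
\bibitem{DM} H. Derksen and V. Makam. On non-commutative rank and tensor rank. \emph{Linear Multilinear Algebra} 66 (2018).
\bibitem{ESBL} K. Eckert, J. Schliemann, D. Bru\ss, and M. Lewenstein. Quantum correlations in systems of indistinguishable particles. \emph{Ann. Physics} 299 (2002).
\bibitem{GKS} A. Garg, N. Kayal, and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. \emph{Proc. FOCS} (2020).
\bibitem{GLP} L. Gruson, R. Lazarsfeld, and C. Peskine. On a theorem of Castelnuovo, and the equations defining space curves. \emph{Invent. Math.} 72 (1983).
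\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963).
\bibitem{JLV} N. Johnston, B. Lovitz, and A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851.
\bibitem{KMW} P. K. Kothari, A. Moitra, and A. S. Wein. Overcomplete tensor decomposition via Koszul--Young flattenings. arXiv:2411.14344.
\bibitem{LO} J. M. Landsberg and G. Ottaviani. Equations for secant varieties of Veronese and other varieties. \emph{Ann. Mat. Pura Appl.} 192 (2013).
\bibitem{OO} L. Oeding and G. Ottaviani. Eigenvectors of tensors and algorithms for Waring decomposition. \emph{J. Symbolic Comput.} 54 (2013).
\bibitem{Rodl} V. R\"odl. On a packing and covering problem. \emph{European J. Combin.} 6 (1985).
\bibitem{TBC} A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
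\bibitem{TBL} A. Taveira Blomenhofer and B. Lovitz. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.
\bibitem{TV} S. Telen and N. Vannieuwenhoven. A normal form algorithm for tensor rank decomposition. \emph{ACM Trans. Math. Software} 48 (2022).
\bibitem{V} N. Vannieuwenhoven. A chiseling algorithm for low-rank Grassmann decomposition of skew-symmetric tensors. arXiv:2410.14486.
\end{thebibliography}

\end{document}
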